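# A ONE-STEP CONVERGENCE PROOF FOR A HYBRID CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Koontse and Kaelo proposed a hybrid of the Fletcher–Reeves and Polak–Ribière–Polyak methods. They showed that it terminates or satisfies $\liminf\|g_k\|=0$ when the objective is bounded below and has a Lipschitz gradient near the initial level set. We give a simpler proof, which compares one nonnegative quantity at two consecutive iterates. It needs no growth bound for the directions, no Zoutendijk theorem and no harmonic series. It covers the standard Wolfe, strong Wolfe, exact and backtracking Armijo line searches, and all step lengths for which the original proof is valid. An example shows that the words "any line search" in the original statement cannot mean arbitrary step lengths.

**KEYWORDS:** hybrid conjugate gradient method, line search, global convergence, potential function.

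**AMS Subject Classification:** 90C30, 90C06, 65K05

## 1. Introduction

Consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
with $f:\mathbb R^n\to\mathbb R$ continuously differentiable. A conjugate gradient (CG) method starts from a point $x_0$ and iterates
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
building the direction $d_k$ from the gradient $g_k=\nabla f(x_k)$ and a multiple $\beta_kd_{k-1}$ of the previous direction.

A line search supplies the step length $\alpha_k>0$. The exact line search minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$. The standard Wolfe line search fixes $0<\mu<\sigma<1$ and imposes the Armijo and curvature conditions
$$f(x_{k+1})\le f(x_k)+\mu\alpha_kg_k^Td_k,\tag{1.3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$
The strong Wolfe line search also imposes $g_{k+1}^Td_k\le-\sigma g_k^Td_k$. Following Warth and Werner [10], we call a line search *efficient* if there is a constant $C>0$ such that, at every step,
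$$f(x_k)-f(x_{k+1})\ge C\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}.\tag{1.5}$$
All norms are Euclidean.

Two classical choices of $\beta_k$ are the Fletcher–Reeves and Polak–Ribière–Polyak coefficients
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.6}$$
Koontse and Kaelo combined them and proved global convergence of the resulting method [6, Theorem 3.3]. Their statement says "any line search", but their proof uses the Zoutendijk condition
$$\sum_{k=0}^\infty\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty,\tag{1.7}$$
which they derive from (1.3) and (1.4). Some restriction on the steps is necessary (Example 4.3).

The proof in [6] has the same plan as those of Dai and Yuan [3] and of Zhang, Zhou and Li [12], which are the shortest we know for methods of this kind. From two estimates for a single iteration, it proceeds in four stages:

1. sum the decreases of $f$ to obtain (1.7);
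2. suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$;
3. unroll a recurrence to show that $\|d_k\|^2/(g_k^Td_k)^2$ grows at most linearly;
4. contradict (1.7) by comparison with the harmonic series.

This plan remains in use, for instance in the recent work of Lucambio Pérez and Prudente on vector optimization [7, Theorem 4.3]. We keep the two known estimates and replace the four stages by one inequality, (3.6), obtained by multiplying the estimates together.

Section 2 describes the method and Section 3 contains the proof. Section 4 treats other line searches, and Section 5 concludes.

## 2. The algorithm

Hybrids that cap $\beta_k^{PRP}$ by $\beta_k^{FR}$ go back to Touati-Ahmed and Storey [9] and to Gilbert and Nocedal [5]. Drawing also on Dai and Yuan [4], Koontse and Kaelo [6] take
$$\beta_k^*=\max\big\{\min\{-c\beta_k^{PRP},\beta_k^{FR}\},\ \min\{\beta_k^{FR},\beta_k^{PRP}\}\big\},\tag{2.1}$$
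where $c=\frac{1-\gamma}{1+\gamma}$ and $\gamma\in[\frac12,1]$. Both minima are at most $\beta_k^{FR}$, and at least one is nonnegative because $c\ge0$. Hence
$$0\le\beta_k^*\le\beta_k^{FR}.\tag{2.2}$$
Their direction is $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-\Big(1+\beta_k^*\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_k^*d_{k-1}=-g_k+\beta_k^*P_kd_{k-1}.\tag{2.3}$$
Here $P_k=I-g_kg_k^T/\|g_k\|^2$ is the orthogonal projection onto $g_k^\perp$. The projection form was used by Cheng [2] with $\beta_k^{PRP}$. With $\beta_k^{FR}$ in place of $\beta_k^*$, (2.3) is the direction of [12].

**Algorithm 2.1** (Koontse and Kaelo, with stopping tolerance zero).

**Step 1.** Choose $x_0\in\mathbb R^n$ and put $k=0$.

**Step 2.** If $g_k=0$, stop. Otherwise take $d_0=-g_0$ if $k=0$, and form $d_k$ by (2.1) and (2.3) if $k\ge1$.

**Step 3.** Find $\alpha_k>0$ by a line search and define $x_{k+1}$ by (1.2).

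**Step 4.** Increase $k$ by one and return to Step 2.

## 3. Convergence analysis

The hypotheses on $f$ are those of [6].

**Assumptions**

(i) $f$ has a finite lower bound on $S=\{x:f(x)\le f(x_0)\}$.

(ii) $\nabla f$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $S$.

The first lemma is the classical estimate of Wolfe [11] and Zoutendijk [13] for a single step.

**Lemma 3.1.** *Let Assumption (ii) hold, let $x_k\in S$ and $g_k^Td_k<0$, and let $\alpha_k$ satisfy (1.3) and (1.4). Then $x_{k+1}\in S$, and (1.5) holds with $C=\mu(1-\sigma)/L$.*

*Proof.* By (1.3), $x_{k+1}\in S$. So (1.4) and Assumption (ii) give
$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.\tag{3.1}$$
Insert this lower bound for $\alpha_k$ in (1.3). □

The recurrence in the second lemma is obtained in [6, 12] by expanding and completing a square. We read it off from the projection form.

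**Lemma 3.2.** *In Algorithm 2.1, with arbitrary step lengths, let $g_k\neq0$ and put $q_k=\|d_k\|^2/\|g_k\|^4$. Then*
$$g_k^Td_k=-\|g_k\|^2\qquad\text{and, if }k\ge1,\qquad q_k\le q_{k-1}+\frac1{\|g_k\|^2}.\tag{3.2}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, the vectors $g_k$ and $P_kd_{k-1}$ in (2.3) are orthogonal. This gives the identity and, by Pythagoras' theorem and (2.2),
$$\|d_k\|^2=\|g_k\|^2+(\beta_k^*)^2\|P_kd_{k-1}\|^2\le\|g_k\|^2+\|g_k\|^4q_{k-1}.$$
Divide by $\|g_k\|^4$. □

Every $d_k$ is thus a descent direction. Since $x_0\in S$, Lemma 3.1 shows that the standard and strong Wolfe line searches are efficient in Algorithm 2.1.

**Theorem 3.3.** *Let Assumptions (i) and (ii) hold, and run Algorithm 2.1 with a standard or strong Wolfe line search, or with any other efficient line search. Then either $g_k=0$ for some $k$, or*
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3.3}$$
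*More precisely, if the algorithm does not stop, then $f^*=\lim f(x_k)$ is finite and, with $C$ as in (1.5),*
$$\|g_k\|^2\le\frac2C\big(f(x_k)-f^*\big)\quad\text{for infinitely many }k.\tag{3.4}$$

*Proof.* Let $g_k\ne0$ for all $k$, so that $q_k>0$ by (3.2). By (1.5) and Assumption (i), $f(x_k)$ decreases to a finite limit $f^*$. Put $\Delta_k=f(x_k)-f^*$. Since $g_k^Td_k=-\|g_k\|^2$, condition (1.5) gives
$$0\le\Delta_k\le\Delta_{k-1}-\frac C{q_{k-1}}\qquad(k\ge1).\tag{3.5}$$
Applying first (3.2) and then (3.5), we get
$$\Delta_kq_k\ \le\ \Delta_kq_{k-1}+\frac{\Delta_k}{\|g_k\|^2}\ \le\ \Delta_{k-1}q_{k-1}-C+\frac{\Delta_k}{\|g_k\|^2}.\tag{3.6}$$
So $\Delta_kq_k$ falls by at least $C/2$ at each index with $\|g_k\|^2>2\Delta_k/C$. Being nonnegative, it cannot do so for all large $k$. This proves (3.4), and (3.3) follows because $\Delta_k\to0$. □

Potentials of the form "weight times objective gap" are familiar from the analysis of gradient methods; see Bansal and Gupta [1]. The product $\Delta_kq_k$ is also akin to the multiplier "tail divided by term" in Kummer's test for series; see Tong [8]. What we contribute is the use of $q_k$ as the weight, which we have not seen in a convergence proof for these methods.

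## 4. Other line searches

The proof for the Wolfe line searches, which is the case worked out in [6], is now complete. This section examines how far the words "any line search" can be taken.

The *backtracking Armijo line search* fixes $a>0$ and $\mu,\rho\in(0,1)$. At each iteration it starts from a trial step of at least $a$ and multiplies it by $\rho$ until (1.3) holds.

**Proposition 4.1.** *Under Assumptions (i) and (ii), the exact line search (when its minima are attained) and the backtracking Armijo line search are efficient in Algorithm 2.1. Hence Theorem 3.3 applies to both.*

*Proof.* Take $0<\mu<\sigma<1$, with $\mu$ the Armijo constant in the case of backtracking. Let $x_k\in S$, $g_k\ne0$ and $\varphi(\alpha)=f(x_k+\alpha d_k)$, so that $\varphi'(0)=-\|g_k\|^2<0$.

The function $f$ is bounded below on $S$ and exceeds $f(x_0)$ elsewhere. Therefore $\varphi'$ cannot stay below $\sigma\varphi'(0)$ on $[0,\infty)$. Let $t>0$ be the first point with $\varphi'(t)=\sigma\varphi'(0)$. On $[0,t]$ we have $\varphi'\le\mu\varphi'(0)$, so every step in $(0,t]$ satisfies (1.3), and $t$ also satisfies (1.4). Lemma 3.1 thus applies to the step $t$.

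An exact step lowers $f$ at least as much as $t$ does, so it satisfies (1.5) with $C=\mu(1-\sigma)/L$.

Backtracking rejects only steps larger than $t$, so it ends with $\alpha_k\ge\min\{a,\rho t\}$. By (3.1), $t\ge(1-\sigma)\|g_k\|^2/(L\|d_k\|^2)$. By (3.2) and the Cauchy–Schwarz inequality, $\|g_k\|\le\|d_k\|$. Hence
$$f(x_k)-f(x_{k+1})\ge\mu\alpha_k\|g_k\|^2\ge\mu\min\Big\{a,\frac{\rho(1-\sigma)}L\Big\}\frac{\|g_k\|^4}{\|d_k\|^2},$$
which is (1.5). In both cases $x_{k+1}\in S$, so the argument applies at every iteration. □

The proof in [6] uses the line search only through (1.7). Our argument works in that generality too.

**Proposition 4.2.** *If Algorithm 2.1 does not stop and (1.7) holds, then (3.3) holds, however the step lengths are chosen.*

*Proof.* Put $\Delta_k=\sum_{j\ge k}1/q_j$. By (1.7) and (3.2), $\Delta_k$ is finite and tends to zero, and (3.5) holds with $C=1$. The rest of the proof of Theorem 3.3 applies unchanged. □

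For unrestricted step lengths the conclusion is false, even if they satisfy (1.3).

**Example 4.3.** Let $n=1$, $f(x)=x^2/2$, $x_0=1$, $\mu\in(0,1)$ and $\alpha_k=(1-\mu)2^{-k-1}$. Assumptions (i) and (ii) hold. In one dimension $P_k=0$, so $d_k=-x_k$ and $x_{k+1}=(1-\alpha_k)x_k\in(0,1)$. Every step satisfies (1.3), since
$$f(x_k)-f(x_{k+1})=\alpha_k\Big(1-\frac{\alpha_k}2\Big)x_k^2\ge\mu\alpha_kx_k^2.$$
Nevertheless, $g_k=x_k\ge1-\sum_{j<k}\alpha_j>\mu$ for all $k$.

## 5. Conclusion

Under Assumptions (i) and (ii) and an efficient line search, global convergence of the Koontse–Kaelo method follows from one inequality for the potential
$$\big(f(x_k)-f^*\big)\frac{\|d_k\|^2}{\|g_k\|^4}.$$
The same inequality bounds the gradient along a subsequence in terms of the remaining decrease of $f$. The coefficient enters only through $|\beta_k^*|\le\beta_k^{FR}$, so the proof applies to every direction of the form (2.3) whose coefficient obeys this bound.
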